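# Sums of Hinges as Optimal Decision Rules: Exactness on Boxes, Ellipsoids and Rational Simple Polytopes, and Failure in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier–Motzkin elimination shows that two-stage adjustable robust linear problems with fixed recourse have piecewise affine optimal decision rules. Many piecewise affine rules in common use belong to a much smaller class. They are sums of hinges, that is, ReLU networks with one hidden layer, and cannot even represent the maximum of three numbers. We ask whether this class nevertheless contains a worst-case optimal rule. Under fixed recourse, we prove that it does for box uncertainty with any number of stages and any information sets, and for two-stage problems over rational simple polytopes or smooth strictly convex bodies. For boxes and rational simple polytopes, one finite list of hinges, determined by the uncertainty set, serves every such problem. In general the answer is negative. For each $m\ge3$ we give a problem with one adjustable variable, $2m$ constraints and an uncertainty polytope of dimension $2m-2$, in which elimination yields a maximum of $m$ affine functions and no linear combination of shorter maxima is feasible. The results concern exact representation, not computational efficiency.

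**Keywords:** adjustable robust optimization • Fourier–Motzkin elimination • piecewise affine decision rules • barycentric coordinates

## 1. Introduction

In adjustable robust optimization (ARO), some decisions are functions of the uncertain parameters. Ben-Tal et al. (2004) restrict these functions to be affine. This loses nothing for simplex uncertainty (Bertsimas and Goyal 2012) or in certain one-dimensional multistage problems (Bertsimas et al. 2010), but in general it is suboptimal.

The usual remedy is to add kinks. The segregated and deflected rules of Chen et al. (2008), the truncated rules of See and Sim (2010) and the piecewise linear liftings of Georghiou et al. (2015) all have the form

$$y(z)=\ell_0(z)+\sum_{r=1}^{R}c_r\,(\ell_r(z))^+,\qquad \ell_0,\dots,\ell_R\text{ affine}. \tag{1}$$

We call (1) a *hinge function*. Qi and Yang (2026) give an a posteriori test for the exactness of a given lifted rule. Our question is whether an exact rule of the form (1) exists at all.

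The known structure theorems do not decide this. Using Fourier–Motzkin elimination (FME), Zhen et al. (2018) prove that two-stage problems with fixed recourse have piecewise affine optimal decision rules (ODRs) for every uncertainty set; see also Bemporad et al. (2003) and Bertsimas et al. (2020). These rules nest one maximum or minimum per eliminated variable. For boxes, Zhen et al. show that single hinges are optimal in a dual formulation, and they leave the structure of multistage ODRs as an open problem.

Results on neural networks do not decide it either. Every continuous piecewise affine function on $\mathbb R^n$ is a linear combination of maxima of $n+1$ affine functions (Wang and Sun 2005), and shorter maxima do not suffice (Hertrich et al. 2023). In particular, $\max\{0,z_1,z_2\}$ is not a hinge function (Mukherjee and Basu 2017). However, these lower bounds concern a prescribed function, whereas an ARO problem usually has infinitely many ODRs. In the other direction, universal approximation does not preserve feasibility where constraints are tight.

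We obtain four results, all for fixed recourse.

1. For box uncertainty, hinge rules are exact for any number of stages and any information sets. The hinges depend only on the box (Theorem 1).
2. For two-stage problems over a rational simple polytope, hinge rules are exact. The hinges depend only on the polytope (Theorem 2).
3. For two-stage problems over a smooth strictly convex body, such as an ellipsoid, hinge rules are exact (Theorem 3).
4. Over a four-dimensional polytope, a problem with one adjustable variable can be feasible and have no feasible hinge rule. More generally, the maximum of $m$ affine functions produced by one FME step cannot in general be replaced by any linear combination of shorter maxima (Theorem 4).

Brunck et al. (2026) prove that two hidden layers represent every continuous piecewise affine function. Together with FME, our fourth result therefore shows that two-stage ODRs need exactly two hidden layers in the worst case.

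Section 2 gives the model and the approximation tools. Section 3 treats boxes, Section 4 simple polytopes and smooth sets, and Section 5 the lower bound. Section 6 concludes.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. The subvector of $z$ indexed by $S$ is $z_S$, and $\partial_p$ is the derivative in direction $p$. For a function on a compact convex set, $\|f\|_L$ is its supremum norm plus its Lipschitz constant. All limits of functions are taken in this norm. We write $f\lesssim g$ if $f\le\kappa g$ for a constant $\kappa$ independent of $z$, and $f\asymp g$ if also $g\lesssim f$.

## 2. Hinge Rules and Barycentric Coordinates

We consider $\min_{x\in\mathcal X}c'x$, where

$$\mathcal X=\{x\in X\mid \exists\,y(\cdot):\ A(z)x+By(z)\ge d(z)\ \ \forall z\in\mathcal W\}. \tag{2}$$

Here $\mathcal W\subset\mathbb R^n$, the maps $A$ and $d$ are affine, and $B$ is constant. Component $y_j$ may depend only on $z_{S^j}$, for a given information set $S^j\subseteq[n]$. In a two-stage problem every $S^j$ equals $[n]$.

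We say that *hinge rules are exact* if every $x\in\mathcal X$ has a feasible rule in which each $y_j$ is a hinge function of $z_{S^j}$. Restricting to hinge rules then changes neither the optimal value nor the optimal first-stage decisions.

Suppose that $\mathcal W$ is a full-dimensional polytope with vertex set $\mathcal V$ and one affine inequality $s_F(z)\ge0$ for each facet $F$. Put

$$\sigma_v=\min_{F\not\ni v}s_F,\qquad q_v=\prod_{F\not\ni v}s_F .$$

A map $\lambda:\mathcal W\to\mathbb R^{\mathcal V}$ is *admissible* if

$$\sum_v\lambda_v(z)\,(v,1)=(z,1),\qquad \lambda_v=0\text{ on every facet }F\not\ni v .$$

If $\lambda$ is admissible and nonnegative, and $y^*$ is feasible for $x$, then

$$y(z)=\sum_v\lambda_v(z)\,y^*(v) \tag{3}$$

satisfies the inequalities in (2), because $(z,y(z))$ is a convex combination of the points $(v,y^*(v))$. This interpolation is standard. Our task is to make every $\lambda_v$ a hinge function.

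**Lemma 1.** *Let $\lambda$ be admissible with $\lambda_v\gtrsim\sigma_v$ for all $v$. Then every admissible map sufficiently close to $\lambda$ in $\|\cdot\|_L$ is nonnegative.*

**Proof.** Write $z$ as a convex combination of vertices. The total weight of the vertices outside $F$ is $\lesssim s_F(z)$, so $\operatorname{dist}(z,F)\lesssim s_F(z)$. If $\lambda'$ is admissible, then $\lambda'_v-\lambda_v$ vanishes on each $F\not\ni v$. Hence $|\lambda'_v-\lambda_v|\le\kappa\|\lambda'_v-\lambda_v\|_L\,\sigma_v$, with $\kappa$ depending only on $\mathcal W$. □

The next lemma supplies the approximations that we need.

**Lemma 2.** *The following hold on any compact convex set.*

*(a) Let $\eta$ be smooth and compactly supported on $\mathbb R^k$, and let $a:\mathbb R^n\to\mathbb R^k$ be affine. As the integer $N$ tends to infinity,*

$$I_N[\eta](z):=N^{-k}\sum_{\ell\in\mathbb Z^k/N}\eta(\ell)\,(\ell'a(z))^+\ \longrightarrow\ I_\infty[\eta](z):=\int\eta(\ell)\,(\ell'a(z))^+d\ell .$$

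*In particular, $\|a(z)\|_2$ is a limit of hinge functions.*

*(b) Let $\ell_1,\dots,\ell_k$ be affine, $k\ge0$, and let $g$ be smooth near the set. Then $g\prod_i\ell_i$ is a limit of hinge functions that vanish wherever some $\ell_i$ vanishes.*

*(c) Let $u,\ell_1,\dots,\ell_k$ be affine and nonnegative on the set. Then $u\prod_i(1-e^{-\ell_i/u})$, defined as zero where $u=0$, is a limit of hinge functions that vanish wherever some $\ell_i$ vanishes.*

**Proof.** (a) Regard both sides as functions of $a\in\mathbb R^k$. Both vanish at $0$. Almost everywhere, the gradient of the left side is a Riemann sum for $\int_{\ell'a>0}\eta(\ell)\ell\,d\ell$, which is the gradient of the right side. The error is $O(1/N)$, uniformly over half-spaces. For radial $\eta\ge0$, $\eta\ne0$, the limit is a positive multiple of $\|a\|_2$.

(b) Polynomials approximate $g$ together with its first derivatives. After adding factors, we may thus assume $g=1$. In the polarization identity

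$$k!\prod_i\ell_i=\sum_{S\subseteq[k]}(-1)^{k-|S|}\Big(\sum_{i\in S}\ell_i\Big)^k,$$

replace $t^k$ by its piecewise linear interpolant on a fine grid. This gives hinge functions with the required limit. Where $\ell_i=0$, the terms cancel in pairs.

(c) Expand the function as $\sum_S(-1)^{|S|}u\,e^{-\ell_S/u}$, where $\ell_S=\sum_{i\in S}\ell_i$. Interpolating on a long, fine grid, choose $\psi(t)=\sum_jc_j(\tau_j-t)^+$ such that $r=\psi-e^{-t}$ has $|r|+(1+t)|r'|$ uniformly small on $[0,\infty)$. Then $u\psi(\ell_S/u)=\sum_jc_j(\tau_ju-\ell_S)^+$ is a hinge function. The error $u\,r(\ell/u)$ has partial derivatives $r-tr'$ and $r'$, evaluated at $t=\ell/u$, so it is small in $\|\cdot\|_L$. The terms again cancel in pairs where $\ell_i=0$. □

## 3. Multistage Problems with Box Uncertainty

On a box, the multilinear interpolation of vertex decisions is a feasible rule. We show that the monomials $\prod_{i\in T}z_i$ can be replaced by hinge functions.

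**Theorem 1.** *If $\mathcal W$ is a box, then hinge rules are exact for arbitrary information sets. One finite list of hinges, depending only on $\mathcal W$, suffices for all problems (2).*

**Proof.** We may assume $\mathcal W=[0,1]^n$. For a function $C$ on $\mathcal W$, let $C_T(z)$ be its value after the coordinates outside $T$ are set to $1$. Call $C$ *normalized* if it vanishes whenever a coordinate is $0$ and $C_{\{i\}}(z)=z_i$ for all $i$. Identify vertices with subsets of $[n]$ and define

$$\lambda_v[C]=\sum_{T\supseteq v}(-1)^{|T|-|v|}C_T,\qquad\text{so that}\qquad\sum_{v\supseteq T}\lambda_v[C]=C_T .$$

If $C$ is normalized, then $\lambda[C]$ is admissible. The cases $|T|\le1$ give the linear identity. If $i\in v$ and $z_i=0$, every term of $\lambda_v[C]$ vanishes. If $i\notin v$ and $z_i=1$, the terms cancel in pairs.

Rule (3) also respects the information sets. On the vertices we can write $y_j^*(v)=\sum_{T\subseteq S^j}c_T\prod_{i\in T}v_i$, and then $y_j=\sum_{T\subseteq S^j}c_TC_T$. It therefore suffices to find a normalized hinge function $C$ with $\lambda[C]\ge0$.

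*Step 1: A target with enough slack.* Consider

$$\beta(z)=\frac1{\sqrt\pi}\int_0^\infty\prod_i\big(1-e^{-z_i^2/t^2}\big)dt=\sum_{\emptyset\ne S\subseteq[n]}(-1)^{|S|+1}\|z_S\|_2 .$$

The identity follows from $\int_0^\infty(1-e^{-r^2/t^2})dt=\sqrt\pi\,r$ for $r\ge0$. This is the tail dependence function of a Gumbel copula (see Joe 1997).

The integral shows that $\beta$ is the distribution function of a finite measure on $\mathcal W$ whose marginal densities are at most $1$. It also shows that $\beta(z)\gtrsim\min_iz_i$. The sum shows that the marginal densities are smooth on $[0,1]$.

Let $\mu$ be $2^{-n-1}$ times the sum of the images of this measure under the $2^n$ coordinate reflections of the box. Its marginals have a common smooth density $\phi\le1/2$. Let $\nu$ have density

$$\Big(1-\int_0^1\phi\Big)^{1-n}\prod_i(1-\phi(z_i)).$$

Then $\mu+\nu$ has uniform marginals, so its distribution function $C^*$ is normalized.

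The number $\lambda_v[C^*](z)$ is the mass of $\{u: u_i\le z_i\iff i\in v\}$. The reflection in the coordinates outside $v$ alone contributes $\gtrsim\sigma_v(z)$ to this mass. Moreover, $C^*$ is a smooth function plus a linear combination of Euclidean norms of affine maps. By Lemma 2(a) and (b), it is a limit of hinge functions.

*Step 2: Exact normalization.* Take a hinge function within distance $\varepsilon$ of $C^*$. For $i=1,\dots,n$ in turn, subtract from it its value at $z_i=0$. Then divide by its value at $(1,\dots,1)$. These operations leave $C^*$ unchanged. They produce a hinge function $\tilde C$ that vanishes whenever a coordinate is $0$ and satisfies $\|\tilde C-C^*\|_L=O(\varepsilon)$.

The error $e_i(z_i)=\tilde C_{\{i\}}(z)-z_i$ is piecewise linear, has norm $O(\varepsilon)$, and vanishes at $0$ and $1$. Write $e_i(t)=\sum_kc_k(\tau_k-t)^+$ with $\tau_k\in(0,1]$, and put

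$$u_i=1-\sum_{j\ne i}(1-z_j),\qquad E_i(z)=\sum_kc_k(\tau_ku_i-z_i)^+ .$$

Then $E_i=u_i\,e_i(z_i/u_i)$ where $z_i<u_i$, and $E_i=0$ elsewhere on $\mathcal W$. Hence $\|E_i\|_L=O(\varepsilon)$. The function $E_i$ vanishes if some coordinate is $0$ or if $z_i=1$. It equals $e_i(z_i)$ if all other coordinates are $1$.

Consequently $C=\tilde C-\sum_iE_i$ is a normalized hinge function within $O(\varepsilon)$ of $C^*$. For small $\varepsilon$, Lemma 1 gives $\lambda[C]\ge0$. □

## 4. Two-Stage Problems

### 4.1. Simple Polytopes

An $n$-dimensional polytope is *simple* if each vertex lies on exactly $n$ facets. An example is the budget set $\{z\in[0,1]^n:\sum_iz_i\le\Gamma\}$ with noninteger $\Gamma\in(0,n)$. In a simple polytope, any facets with nonempty intersection $G$ are exactly the facets that contain $G$.

**Theorem 2.** *Every rational simple polytope $\mathcal W$ has a nonnegative admissible map whose components are hinge functions. Hence hinge rules are exact for all two-stage problems over $\mathcal W$, with one finite list of hinges depending only on $\mathcal W$.*

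Only $\mathcal W$ must be rational. The other data may be arbitrary real numbers.

**Proof.** Scale the $s_F$ to have integer coefficients. Call a map *approximable* if it is a limit of admissible hinge maps. By Lemma 1, it suffices to find an approximable $\lambda$ with $\lambda_v\gtrsim\sigma_v$.

For a vertex $w$ and a facet $F\ni w$, let $w_F$ be the neighbor of $w$ outside $F$. Let $L^w(z)\in\mathbb R^{\mathcal V}$ be the affine coordinates of $z$ with respect to $w$ and its neighbors:

$$L^w_{w_F}=\frac{s_F}{s_F(w_F)},\qquad L^w_w=1-\sum_{F\ni w}L^w_{w_F},\qquad L^w_v=0\ \text{ otherwise}.$$

Then $\sum_vL^w_v(z)(v,1)=(z,1)$. If $F$ contains $w$ but not $v$, then $L^w_v$ is a multiple of $s_F$.

*Step 1: A smooth approximable map.* Identify affine functions with vectors in $\mathbb R^{n+1}$, and use Lemma 2(a) with $a(z)=(z,1)$. Let $\rho$ be the convolution of the following probability measures:

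- a smooth compactly supported density near a large positive constant function;
- the density $\tau(\ell)=\prod_i(1-|\ell_i|)^+$;
- for each facet $F$, the uniform measure on the segment $[0,s_F]$.

We choose the constant so that every $\ell\in\operatorname{supp}\rho$ is positive on $\mathcal W$. We need two facts, both familiar from box splines (de Boor et al. 1993).

(i) If $\eta$ is the difference of a smooth compactly supported function and its translate by an integer multiple of $s_F$, then $I_N[\eta]=0$ on $F$. Indeed, the translation preserves the lattice and does not change $\ell(z)$ for $z\in F$. The derivative $\partial_{s_F}\rho$ is such a difference.

(ii) For every affine $L$, we have $-I_N[\partial_L\rho]=L$ on $\mathcal W$. On $\operatorname{supp}\rho$, the function $\ell(z)^+=\ell(z)$ is linear in $\ell$. The integer translates of $\tau$ reproduce affine functions, so the sum over each coset of $\mathbb Z^{n+1}$ equals the integral. Integration by parts gives the claim.

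For a positive integer $K$, let $(E_F\eta)(\ell)=\eta(\ell+Ks_F)$. For each set $S$ of facets, put

$$\rho_S=\prod_{F\in S}E_F\prod_{F\notin S}(1-E_F)\,\rho,\qquad\text{so that}\qquad\sum_S\rho_S=\rho .$$

If the facets in $S$ have no common point, then $\sum_{F\in S}s_F$ is bounded away from zero on $\mathcal W$. For large $K$, all functions in $\operatorname{supp}\rho_S$ are then negative on $\mathcal W$, and $\rho_S$ and its derivatives contribute nothing to $I_N$. For each remaining $S$, choose a vertex $w(S)$ on all facets of $S$. Summing over these $S$, define

$$\lambda^N_v=-\sum_SI_N\big[\partial_{L^{w(S)}_v}\,\rho_S\big].$$

Since $\partial_L$ is linear in $L$, fact (ii) gives $\sum_v\lambda^N_v(z)(v,1)=(z,1)$. Now let $F\not\ni v$. If $F\notin S$, then $\rho_S$ contains the factor $1-E_F$. If $F\in S$, then $L_v^{w(S)}$ is a multiple of $s_F$. In either case the term vanishes on $F$ by (i). Thus $\lambda^N$ is admissible.

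By Lemma 2(a) and integration by parts, $\lambda^N$ converges to

$$\lambda^\infty_v=\sum_SL^{w(S)}_v\chi_S,\qquad\chi_S(z)=\int_{\ell(z)>0}\rho_S(\ell)\,d\ell .$$

The function $(z,t)\mapsto\int_{\ell(z)>t}\rho$ is smooth, and $E_F$ acts on it by shifting $t$ by $Ks_F(z)$. Writing each difference $1-E_F$ as the integral of a derivative shows that $\chi_S$ is $\prod_{F\notin S}s_F$ times a smooth function. If $L_v^{w(S)}\neq0$, at most one facet in $S$ misses $v$, and its slack divides $L_v^{w(S)}$. Hence $\lambda_v^\infty$ is $q_v$ times a smooth function.

*Step 2: A nonnegative approximable map.* Put $k^{v,w}=\mathbf e_v-L^w(v)$, where $\mathbf e_v$ is a unit vector. This is an affine dependency among the vertices. Its support consists of at most $v$, $w$ and those $w_F$ with $F\not\ni v$. All these vertices lie on every facet that contains both $v$ and $w$. We obtain the following principle.

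(∗) Adding $\varphi\,k^{v,w}$ preserves approximability if $\varphi$ is a limit of hinge functions that vanish on every facet missing $v$ or $w$.

For a simple polytope there are constants $\omega_v>0$ such that the Wachspress coordinates $\bar\lambda_v=\omega_vq_v/\sum_w\omega_wq_w$ are admissible, with denominator positive on $\mathcal W$ (Warren 1996, Warren et al. 2007). Let $\gamma=\bar\lambda-\lambda^\infty$. Since $\sum_v\gamma_v(v,1)=0$ and $L^w$ is affine, we have $\sum_v\gamma_vL^w(v)=0$. Therefore

$$\gamma=\sum_{v,w}\bar\lambda_w\gamma_v\,k^{v,w}.$$

Each coefficient is $q_wq_v$ times a smooth function. By Lemma 2(b) and (∗), $\bar\lambda$ is approximable.

*Step 3: From the product $q_v$ to the minimum $\sigma_v$.* Let $G$ be a proper face, possibly empty. Let $Z(G,v)$ be the set of facets that miss $v$ or do not contain $G$. Define

$$u_G=\sum_{F\supseteq G}s_F,\qquad\Phi_{G,v}=u_G\prod_{F\in Z(G,v)}\big(1-e^{-s_F/u_G}\big)\asymp u_G\prod_{F\in Z(G,v)}\min\{1,s_F/u_G\}.$$

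In particular, $\Phi_{\emptyset,v}\asymp q_v\asymp\bar\lambda_v$. For $G\neq\emptyset$, call $v$ *close to $G$* if at most one facet containing $G$ misses $v$. We claim that

$$\Phi_{G,v}\lesssim\max_{G'\subsetneq G}\Phi_{G',v}\qquad\text{if $v$ is close to $G$.} \tag{4}$$

Fix $z$ with $u_G(z)>0$. Let $F'$ minimize $s_F(z)$ over the facets not containing $G$, and put $G'=G\cap F'$. Then $u_{G'}\asymp u_G+s_{F'}$. This is an equality if $G'\neq\emptyset$, and otherwise both sides lie between positive constants. Also $Z(G',v)\subseteq Z(G,v)$.

- If $s_{F'}\le u_G$, then $u_{G'}\asymp u_G$, and (4) follows.
- If $s_{F'}>u_G$, every factor of $\Phi_{G',v}$ with $F\not\supseteq G$ is $\gtrsim1$. If no other factor remains, then $\Phi_{G',v}\gtrsim u_G\ge\Phi_{G,v}$. Otherwise exactly one remains, for a facet $F_0$, and $\Phi_{G',v}\gtrsim\min\{u_G,s_{F_0}\}\ge\Phi_{G,v}$.

We now construct, for $j=-1,\dots,n-1$, approximable maps with $\lambda^{(j)}_v\gtrsim\Phi_{G,v}$ for all $v$ and all faces $G$ of dimension at most $j$. Start with $\lambda^{(-1)}=\bar\lambda$. Choose a vertex $w(G)$ in each $j$-dimensional face, and put

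$$\lambda^{(j)}=\lambda^{(j-1)}+\varepsilon\sum_{\dim G=j}\ \sum_{v\text{ not close to }G}\Phi_{G,v}\,k^{v,w(G)} .$$

This map is approximable by Lemma 2(c) and (∗). In each summand, the entry of $k^{v,w(G)}$ at $v$ is $1$. Every other nonzero entry belongs to a vertex $v'$ that is close to $G$ and has $Z(G,v')\subseteq Z(G,v)$. By (4) and induction,

$$\Phi_{G,v}\le\Phi_{G,v'}\lesssim\lambda^{(j-1)}_{v'} .$$

For small $\varepsilon$, these other entries remove at most half of $\lambda^{(j-1)}$. The required bound for a $j$-dimensional face $G$ follows from (4) if $v$ is close to $G$, and from the added term otherwise.

Finally, fix $z$ and $v$ with $\sigma_v(z)>0$. Let $G$ be the intersection of the facets with $s_F(z)\le\sigma_v(z)$. If $G=\emptyset$, then $\sigma_v(z)\gtrsim1$, so $\Phi_{\emptyset,v}(z)\gtrsim1$. Otherwise $u_G\asymp\sigma_v$ and $s_F\ge\sigma_v$ for all $F\in Z(G,v)$, so $\Phi_{G,v}\gtrsim\sigma_v$. Thus $\lambda^{(n-1)}_v\gtrsim\sigma_v$. □

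Theorems 1 and 2 use the constraints only through (3). They therefore hold for all constraints that are jointly convex in $(z,y)$ for fixed $x$.

### 4.2. Smooth Uncertainty Sets

**Theorem 3.** *Let $\mathcal W$ be compact and strictly convex, with nonempty interior and a unique supporting hyperplane at each boundary point. Then hinge rules are exact for two-stage problems (2). The hinges may depend on the data and on $x$.*

**Proof.** Fix $x\in\mathcal X$. Let $P$ be the polyhedron of pairs $(z,y)$ satisfying the inequalities in (2), and let $Q\supseteq\mathcal W$ be its projection. After solving the implicit equations of $P$ for some components of $y$, we may assume that $P$ has an interior point $(z^\circ,y^\circ)$.

Let $F$ range over the facets of $Q$ that meet $\mathcal W$, with slacks $s_F$. Each meets $\mathcal W$ in one point $z_F$, which lies on no other facet. Put $\sigma=\min\{1,\min_Fs_F\}$.

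Choose a point above $z_F$ in the relative interior of the face $P\cap\{s_F=0\}$. Through it, choose an affine section of the affine hull of that face over the hyperplane $\{s_F=0\}$. Extend this section to an affine rule $Y_F$ with $Y_F(z^\circ)=y^\circ$.

For $z\in\mathcal W$ near $z_F$, the point $(z,Y_F(z))$ is a convex combination of a point of $P$ and $(z^\circ,y^\circ)$, with weight $s_F(z)/s_F(z^\circ)$ on the latter. Near any other point of $\mathcal W$, some constant rule has its graph in the interior of $P$. A smooth partition of unity thus gives a smooth rule $y^*$ that equals $Y_F$ near $z_F$, and for which a ball of radius $\gtrsim\sigma(z)$ around $y^*(z)$ is feasible.

It remains to approximate each component $f$ of $y^*$ within $\varepsilon\sigma$. Let $f_F$ be the affine function that equals $f$ near $z_F$. Take a smooth $\psi$ with $\psi(t)=0$ for $t\le0$ and $\psi(t)=t$ for $t\ge1$. For large $a$, and then large $K$, the function

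$$g=\sum_F\big[\psi(a-Ks_F+f_F)-\psi(a-Ks_F)\big]$$

equals $f$ near every $z_F$. Replacing $\psi$ on $[0,1]$ by a fine piecewise linear interpolant gives a hinge function. Its error is uniformly small and vanishes on fixed neighborhoods of the $z_F$.

On a compact convex neighborhood of $\mathcal W$, the remainder $f-g$ is $\prod_Fs_F$ times a smooth function. Lemma 2(b) approximates it there with an error that vanishes on each $\{s_F=0\}$ and has small Lipschitz norm. Both errors can therefore be made smaller than $\varepsilon\sigma/2$ on $\mathcal W$. □

## 5. Limits of Hinge Rules

### 5.1. One Elimination Step

**Example 1 (Choosing a Number Between Bounds).** Let $z=(f,g)$ range over the $(2m-2)$-dimensional polytope

$$\mathcal W_m=\Big\{(f,g)\in\mathbb R^m\times\mathbb R^m\ \Big|\ f_i\le g_j\ \ \forall i,j,\quad\sum_if_i=0,\quad\sum_ig_i=1\Big\}.$$

A single adjustable variable must satisfy

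$$f_i\le y(z)\le g_i\qquad\forall i\in[m],\ \forall z\in\mathcal W_m. \tag{5}$$

FME returns the inequalities $f_i\le g_j$, and back-substitution gives the feasible rule $y=\max_if_i$. This rule depends on $m-1$ linear forms. In the interior of $\mathcal W_m$ there is a whole interval of feasible choices. □

**Theorem 4.** *Let $m\ge3$. No solution of (5) is a finite sum of continuous piecewise affine functions that each depend on at most $m-2$ linear forms. In particular, no linear combination of maxima of at most $m-1$ affine functions is feasible. For $m=3$, no hinge function is feasible.*

The proof integrates a supposed solution repeatedly and compares the results on smaller and smaller faces. The bookkeeping follows the usual double-complex argument (Bott and Tu 1982). The key point is that each integration can be followed by a reduction in the number of linear forms.

### 5.2. Two Lemmas on Splines

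A *spline of degree $r$* on an affine space $\mathcal A$ is a continuous function that is a polynomial of degree at most $r$ on each cell of a finite hyperplane arrangement. It is a *$K$-spline* if the hyperplanes can all be taken parallel to the linear subspace $K$.

For a subspace $U$ of directions of $\mathcal A$, let $\mathcal S^r_k(\mathcal A,U)$ consist of the finite sums of $K$-splines of degree $r$, where each $K\subseteq U$ has codimension at most $k$ in $U$.

The *germ* $\varphi_a$ of a spline at a point $a$ is the spline that agrees with $\varphi$ near $a$ and uses only the hyperplanes through $a$. It is defined on all of $\mathcal A$ and depends linearly on $\varphi$.

**Lemma 3.** *On a full-dimensional polytope $\Omega$, a spline $\varphi$ is a finite linear combination of its germs at interior points of $\Omega$.*

**Proof.** Choose a polytope $\Omega'\subset\operatorname{int}\Omega$ whose interior meets every cell that meets $\operatorname{int}\Omega$. The arrangement cuts $\Omega'$ into full-dimensional polytopes $R$, on which $\varphi$ equals polynomials $\varphi^R$.

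For a face $T$ of this subdivision, let $\varphi_T$ be the germ at a relative interior point. Let $\operatorname{cone}(T,R)$ be the tangent cone of $R$ at $T$. For generic $z\in\Omega'$,

$$\varphi_T(z)=\sum_{R\supseteq T}\varphi^R(z)\,\mathbf 1_{\operatorname{cone}(T,R)}(z).$$

The Brianchon–Gram theorem (see Beck and Robins 2015) states that $\sum_T(-1)^{\dim T}\mathbf 1_{\operatorname{cone}(T,R)}=\mathbf 1_R$, where $T$ runs over the nonempty faces of $R$. Hence $\varphi=\sum_T(-1)^{\dim T}\varphi_T$ on $\Omega'$. Both sides are continuous and polynomial on each cell, so they agree on $\Omega$. □

**Lemma 4.** *Let $\psi\in\mathcal S^r_k(\mathcal A,U)$ and $0\ne p\in U$.*

*(a) There is $H\in\mathcal S^{r+1}_k(\mathcal A,U)$, using the same subspaces $K$, with $\partial_pH=\psi$.*

*(b) Suppose that $k\ge1$, that $p$ lies in none of the subspaces $K\neq U$ used by $\psi$, and that $\psi$ is constant in direction $p$ on a full-dimensional polytope $\Omega$. Then $\psi$ agrees on $\Omega$ with a function in $\mathcal S^r_{k-1}(\mathcal A/\mathbb Rp,\,U/\mathbb Rp)$.*

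**Proof.** (a) For a $K$-spline $\varphi$, choose an affine $\theta$ with $\partial_p\theta=1$, constant along $K$ if $p\notin K$. Take $\int_0^{\theta(z)}\varphi(z-tp)\,dt$.

If $p\in K$, the path of integration stays in one cell. If $p\notin K$, the times at which it crosses the hyperplanes are affine functions of $z$ that are constant along $K$. The integral is polynomial once we fix the cell of $z$ and the order of these times, $0$ and $\theta(z)$. In both cases it is a $K$-spline of degree $r+1$.

(b) By Lemma 3, we may replace $\psi$ by its germ at an interior point of $\Omega$, which we take as the origin. All hyperplanes then pass through the origin, and $\psi$ is constant in direction $p$ everywhere. Collect terms to write $\psi=\sum_K\varphi^K$ with distinct subspaces $K$.

Fix $K$ of codimension $k$. Choose $a\in K$ on none of the hyperplanes except those containing $K$. Taking germs at $a$ leaves $\varphi^K$ unchanged, so

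$$\varphi^K=\psi_a-\sum_{K'\ne K}\varphi^{K'}_a .$$

The germ $\psi_a$ is a $K$-spline that is constant in direction $p\notin K$. It is therefore a $(K+\mathbb Rp)$-spline. Each $\varphi_a^{K'}$ is a $(K+K')$-spline, and $K'\not\subseteq K$ because $\dim K'\ge\dim K$. Thus $\varphi^K\in\mathcal S^r_{k-1}(\mathcal A,U)$.

It follows that $\psi\in\mathcal S^r_{k-1}(\mathcal A,U)$. Restrict this representation to a hyperplane transversal to $p$, and identify that hyperplane with $\mathcal A/\mathbb Rp$. □

### 5.3. Proof of Theorem 4

*Step 1: The faces.* Consider the following points of $\mathcal W_m$ and their differences:

$$\alpha_i=\big(\tfrac1m\mathbf 1-\mathbf e_i,\ \tfrac1m\mathbf 1\big),\qquad\beta_i=(\mathbf 0,\mathbf e_i),\qquad r_i=\alpha_i-\beta_i .$$

The $r_i$ sum to zero, and any $m-1$ of them are linearly independent. Let $U$ be their span. For nonempty $I\subsetneq[m]$, put

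$$F_I=\operatorname{conv}\{\alpha_i,\beta_i:i\in I\},\qquad U_I=\operatorname{span}\{r_i:i\in I\},\qquad\mathcal A_I=\operatorname{aff}F_I+U,$$

and let $\mathcal A_{[m]}=\operatorname{aff}\mathcal W_m$.

The map $(f,g)\mapsto g-f$ vanishes on $U$ and sends $\alpha_i$ and $\beta_i$ to $\mathbf e_i$. Hence $F_I$ is a simplex, and its direction space meets $U$ exactly in $U_I$. For $k\notin I$ we have $f_k=g_k$ on $F_I$. Every solution $y$ of (5) is therefore affine on each $F_I$, and

$$y(\alpha_i)-y(\beta_i)=1/m. \tag{6}$$

Suppose that $y$ has the form excluded by the theorem. Then $y\in\mathcal S^1_{m-2}(\mathcal A_{[m]},U)$.

*Step 2: Descent.* For a family indexed by the subsets of $[m]$ of one fixed size, define

$$(D\psi)_J=\sum_{i\notin J}(-1)^{|\{j\in J:\,j<i\}|}\,\psi_{J\cup\{i\}} .$$

These are the signs of the simplicial boundary, so $D^2=0$. For $q=0,\dots,m-2$ we construct:

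- a $q$-dimensional subspace $P_q\subset U$ complementary to every $U_J$ with $|J|=m-1-q$;
- functions $\psi_I\in\mathcal S^{q+1}_{m-2-q}(\mathcal A_I/P_q,\,U/P_q)$ for $|I|=m-q$;
- polynomials $\pi_J$ of degree at most $q+1$ on $\mathcal A_J/P_q$, for $|J|=m-1-q$, such that $(D\psi)_J=\pi_J$ on $F_J$.

The first condition makes $\operatorname{aff}F_J\to\mathcal A_J/P_q$ a bijection. In particular, the image of $F_J$ is full-dimensional. For $q=0$, take $P_0=\{0\}$ and $\psi_{[m]}=y$.

Given stage $q<m-2$, choose $u_{q+1}\in U$ whose image $p\in U/P_q$ avoids all proper subspaces $K$ used by the $\psi_I$. We also require that $P_{q+1}=P_q+\mathbb Ru_{q+1}$ satisfy the first condition. Only finitely many proper subspaces must be avoided.

By Lemma 4(a), choose $H_I$ with $\partial_pH_I=\psi_I$. Choose polynomials $\Pi_J$ of degree at most $q+2$ on $\mathcal A_J/P_q$ with $\partial_p\Pi_J=\pi_J$. Restriction to $\mathcal A_J/P_q$ preserves each subspace $K$, because $\mathcal A_J$ contains all directions of $U$.

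The function $(DH)_J-\Pi_J$ is constant in direction $p$ on the image of $F_J$. By Lemma 4(b), it agrees on $F_J$ with some

$$\psi_J\in\mathcal S^{q+2}_{m-3-q}(\mathcal A_J/P_{q+1},\,U/P_{q+1}).$$

For $|J'|=m-2-q$, the identity $D^2=0$ gives $(D\psi)_{J'}=-(D\Pi)_{J'}$ on $F_{J'}$. We define $\pi_{J'}$ by

$$\pi_{J'}=-(D\Pi)_{J'}\quad\text{on }\operatorname{aff}F_{J'}. \tag{7}$$

This completes stage $q+1$.

*Step 3: An invariant.* Let $\theta$ be a linear form on $U$ with kernel $P_{m-2}$. Put $a_i=\theta(r_i)\ne0$ and $p_i=r_i/a_i$. The points $p_i$ affinely span the hyperplane $\{\theta=1\}$. On this hyperplane, take affine coordinates $t_1,\dots,t_{m-2}$ along $u_1,\dots,u_{m-2}$.

Let $\Delta_J\subset U_J$ be the simplex with vertices $p_i$, $i\in J$, oriented by increasing index. For $u\in U$, let $\hat\pi_J(u)=\partial_u^{q+1}\pi_J/(q+1)!$ be the leading part of $\pi_J$. Define $\hat\Pi_J$ in the same way in degree $q+2$. Put

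$$\omega_q=dt_{q+1}\wedge\dots\wedge dt_{m-2},\qquad\Theta_q=\sum_{|J|=m-1-q}\int_{\Delta_J}\hat\pi_J\,\omega_q ,$$

with $\omega_{m-2}=1$.

By (7), $\hat\pi_{J'}=-(D\hat\Pi)_{J'}$ on $U_{J'}$. The polynomial $\hat\Pi_J$ does not depend on $t_1,\dots,t_q$, and its derivative in $t_{q+1}$ is $\hat\pi_J$. Stokes' theorem therefore gives

$$\Theta_{q+1}=-\sum_J\int_{\partial\Delta_J}\hat\Pi_J\,\omega_{q+1}=-\sum_J\int_{\Delta_J}\hat\pi_J\,\omega_q=-\Theta_q .$$

*Step 4: The two ends.* At stage $q=m-2$, all $p_i$ have the same image $p$ in the line $U/P_q$. Each $\psi_I$, with $|I|=2$, is a spline of degree $m-1$ whose hyperplanes are parallel to $p$. Its $(m-1)$st finite difference along $p$ is continuous and constant on each cell, hence constant. Call this constant $(m-1)!\,c_I$. Then $\hat\pi_{\{i\}}(p_i)=(Dc)_{\{i\}}$. Each $c_I$ occurs twice with opposite signs, so $\Theta_{m-2}=0$. Thus $\Theta_0=0$.

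Now map the standard $(m-1)$-simplex $\Delta$ affinely to $\{\theta=1\}$ by sending its $i$th vertex to $p_i$, and pull back the coordinates $t_j$. Let $b$ be the affine function on $\Delta$ with value $1/(ma_i)$ at the $i$th vertex. By (6), the derivative of $y|_{F_J}$ in direction $p_i$ is $1/(ma_i)$ for $i\in J$. Hence

$$0=\Theta_0=\int_{\partial\Delta}b\,\omega_0=\int_\Delta db\wedge dt_1\wedge\dots\wedge dt_{m-2}.$$

The $dt_j$ are linearly independent on $\Delta$, so $b$ is an affine function of $t_1,\dots,t_{m-2}$. But $\sum_ia_i=0$ and $\sum_ia_ip_i=0$. It follows that

$$0=\sum_ia_i\cdot\frac1{ma_i}=1,$$

a contradiction.

For the remaining assertions, a maximum of at most $m-1$ affine functions is an affine function plus a piecewise affine function of at most $m-2$ linear forms. □

### 5.4. Consequences

**Complete recourse.** Minimize $\tau$ subject to $f_i-\tau\le y(z)\le g_i+\tau$ on $\mathcal W_3$. The optimal value is $0$. For any fixed finite list of hinges, the restricted problem is a finite linear program and attains its value. By Theorem 4 that value is positive. It can be made arbitrarily small by adding hinges, since hinge functions approximate continuous functions uniformly.

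**Partial information.** Add a last uncertain parameter $\zeta$ with $f_i\le\zeta\le g_i$, revealed after $y$ is chosen. The new uncertainty set is a simplex, with barycentric coordinates $\zeta-f_i$ and $g_i-\zeta$. The problem for $y$ is still (5). Thus Theorem 2 does not extend to multistage problems, even for a simplex.

**Other activation functions.** Impose the inequalities in (5), with $m=3$, on $\{(f,g):0\le f_i\le g_j\le1\ \forall i,j\}$. No finite sum $\sum_r\psi_r(\ell_r(z))$ is feasible if the $\ell_r$ are affine and the $\psi_r$ have finite one-sided derivatives. Otherwise its directional derivative at $f=g=\frac12\mathbf 1$ would be a hinge function feasible on $\mathcal W_3$.

## 6. Conclusions

Under fixed recourse, sums of hinges contain worst-case optimal rules for all multistage problems over boxes, and for all two-stage problems over rational simple polytopes and smooth strictly convex bodies. Over general polytopes they need not contain a feasible rule, and no fixed bound on the length of the maxima repairs this.

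The positive results are not efficient algorithms. A list that serves all problems on an $n$-dimensional box must interpolate arbitrary values at $2^n$ vertices, so it contains at least $2^n-n-1$ hinges. Exactness also refers to the robust problem over the given hinges, and not to a tractable outer approximation of the lifted uncertainty set.

We have not characterized all polytopes on which hinge rules are exact. Our proofs leave open nonsimple three-dimensional polytopes, general simple polytopes with irrational data, and budget sets with general integer budgets. Theorem 4 also shows that in dimension $n\ge4$, maxima of $\lfloor n/2\rfloor+1$ affine functions can be necessary, while $n+1$ suffice for two-stage problems by Wang and Sun (2005). The exact number remains open.
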